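# Semidefinite quadratic problems with convex constraints: the conjugate gradient rate and the price of an unknown kernel

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the minimization of a quadratic function with a symmetric positive semidefinite Hessian $A$ on an arbitrary closed convex set. We assume known bounds on the norm of a solution and on the non-zero eigenvalues of $A$, the latter with the ratio $\kappa$. The arithmetic is exact, and only the products with $A$ and the projections onto the set are counted. If the kernel of $A$ is known and has the dimension $d$, a new algorithm reaches the relative accuracy $\varepsilon$ with $O(\sqrt\kappa\ln(1/\varepsilon))$ products and $O((\sqrt\kappa+d)\ln(1/\varepsilon))$ projections, independently of the constraints. The additive bound extends to convex functions that are smooth and quadratically regularized in all but $d$ variables. If the kernel is unknown, then $O((d+1)\sqrt\kappa\ln(1/\varepsilon))$ products suffice. For deterministic algorithms, $\kappa\ge2$, small $\varepsilon$, and large matrices, both product counts and the total count for a known kernel are proved to be optimal up to constants.

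**KEYWORDS** Semidefinite Hessian; convex constraints; regular condition number; cutting planes; oracle complexity

**AMS SUBJECT CLASSIFICATIONS** Primary: 65K05; Secondary: 65F10, 90C20, 90C60

## 1. Introduction

We consider the problem to find

$$\min_{x\in\Omega} f(x),\qquad f(x)=\tfrac12x^{\mathrm T}Ax-b^{\mathrm T}x, \tag{1}$$

where $\Omega\subseteq\mathbb R^n$ is closed and convex and $A$ is symmetric positive semidefinite (SPS). We assume that the non-zero eigenvalues of $A$ lie in $[\mu,L]$, $\mu>0$, and that (1) has a solution $\hat x$ with $\|\hat x\|\le R$. The numbers $\mu$, $L$, $R$ are known, and we denote

$$\kappa=L/\mu,\qquad d=\dim\operatorname{Ker}A,\qquad \hat f=f(\hat x).$$

Thus $\kappa$ bounds the regular condition number of $A$. The vector $b$ need not belong to $\operatorname{Im}A$. For $0<\varepsilon\le1/2$, we call $x$ an *$\varepsilon$-solution* if

$$x\in\Omega\quad\text{and}\quad f(x)-\hat f\le\varepsilon LR^2. \tag{2}$$

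This implies $\|x-\hat x\|_A^2\le2\varepsilon LR^2$. The cost of an algorithm is measured by the number of products with $A$ and of Euclidean projections onto $\Omega$. Other operations are not counted, the arithmetic is exact, and the constants in $O(\cdot)$ are absolute.

Such problems describe the contact of floating bodies and the time steps of particle dynamics. The latter application led Dostál and Pospíšil [6] to their cgSLS algorithm for the unconstrained SPS least-squares problem. They showed that cgSLS, which does not know the kernel, has the same asymptotic bound on the rate of convergence as the conjugate gradient (CG) method supplied with the projector onto $\operatorname{Im}A$. Their work leads to two questions about the constrained problem that motivated it. Does the regular condition number still determine the cost? Is the kernel still dispensable?

For positive definite $A$ and bound constraints, there are CG-based algorithms whose rate depends only on $\kappa$ [7], and their convergence was extended to SPS matrices in [5]. The standard linear rates for SPS problems involve an error bound for the constraints, such as the Hoffman constant [15]. This constant is not controlled by $\kappa$, and for curved constraints such an error bound can fail.

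The dependence on the constraints can be avoided by cutting planes in the kernel. Gladin, Alkousa, and Gasnikov [11] nest an accelerated gradient method in a cutting plane method for $d$ variables, which costs $d\sqrt\kappa$ gradients up to logarithms. For saddle-point problems with a block of the dimension $d$, Fomin and Gasnikov [8] recently replaced the factor $d\sqrt\kappa$ by $\sqrt{d\kappa}$ and removed the second logarithm. Acceleration is also combined with cutting planes in [2,17], with bounds in terms of the dimension of the whole space.

Here we show that $\sqrt\kappa$ and $d$ need not be multiplied if the kernel is known. The algorithm of Section 3 then finds an $\varepsilon$-solution with

$$O\big(\sqrt\kappa\,\ln(1/\varepsilon)\big)\ \text{products}\quad\text{and}\quad O\big((\sqrt\kappa+d)\ln(1/\varepsilon)\big)\ \text{projections} \tag{3}$$

for every $\Omega$. If the kernel is unknown, then

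$$O\big((d+1)\sqrt\kappa\,\ln(1/\varepsilon)\big)\ \text{products} \tag{4}$$

suffice. We also prove that no deterministic algorithm improves the order of (4), of the first count in (3), or of the sum of the two counts in (3). These lower bounds assume that $\kappa\ge2$, that $\varepsilon$ is below a fixed negative power of $\kappa(d+1)$, and that $n$ is large. In this setting, the kernel is worth a factor of the order $d$, even for bound constraints.

## 2. Gradient steps and centres of convex sets

The algorithm uses only two properties of (1), which we state for a general function $f$ with a minimizer $\hat x$ on a convex set $\Omega$. In Sections 2–4, $N$ is a given subspace, $d$ is its dimension, $P$ is the orthogonal projector onto $N$, and $Q=I-P$. We denote by vol the volume in $N$, with $\operatorname{vol}\{0\}=1$ if $d=0$.

Let $Y_0\subseteq N$ be a compact convex set of positive volume that contains $P\hat x$, let $0<\mu\le L$, and let $G_0>0$. We assume the following.

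**(A1)** For any $x\in\Omega$, it holds that $f(x)-\hat f\ge\frac\mu2\|Q(x-\hat x)\|^2$.

**(A2)** At any $w$ with $Pw\in\operatorname{conv}(Y_0\cup P\Omega)$, we can carry out a *gradient step*. It returns $w^+\in\Omega$, a number $\phi\ge f(w^+)$, and an affine function $m$ with the gradient $g$ such that

$$m\le f\ \text{on }\Omega,\qquad m(w)\ge\phi+\frac{\|Qg\|^2}{4L},\qquad m(Q\hat x+y)\le\hat f+G_0\ \text{ for }y\in Y_0. \tag{5}$$

**Lemma 2.1:** *Let $f$ be given by* (1) *with $\mu Q\preceq A\preceq LI$ and $\|\hat x\|\le R$. Then* (A1) *and* (A2) *hold with $Y_0=\{y\in N:\|y\|\le R\}$ and $G_0=4LR^2$. A gradient step needs $Aw$ and one projection, and the step at $w=0$ returns $\phi\le\hat f+LR^2$.*

**Proof:** Since $\nabla f(\hat x)^{\mathrm T}(x-\hat x)\ge0$ on $\Omega$, we have $f(x)-\hat f\ge\frac12\|x-\hat x\|_A^2$, which gives (A1).

Let $w^+$ be the projection of $w-\nabla f(w)/L$ onto $\Omega$, and put

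$$g=L(w-w^+),\qquad \phi=f(w)+\nabla f(w)^{\mathrm T}(w^+-w)+\frac{\|g\|^2}{2L},\qquad m(x)=\phi+\frac{\|g\|^2}{4L}+g^{\mathrm T}(x-w).$$

Then $\phi\ge f(w^+)$ and the middle inequality of (5) holds. For $x\in\Omega$, the projection satisfies $(\nabla f(w)-g)^{\mathrm T}(x-w^+)\ge0$. Therefore

$$f(x)\ge f(w)+\nabla f(w)^{\mathrm T}(x-w)\ge\phi-\frac{\|g\|^2}{2L}+g^{\mathrm T}(x-w^+)=m(x)+\frac{\|g\|^2}{4L}.$$

Thus $m\le f$ on $\Omega$, and for any $u\in\mathbb R^n$

$$m(u)\le\hat f-\frac{\|g\|^2}{4L}+g^{\mathrm T}(u-\hat x)\le\hat f+L\|u-\hat x\|^2.$$

The remaining claims follow by taking $u=Q\hat x+y$ and $u=w=0$. ■

The volume in $\mathbb R^n$ is not a suitable measure of progress, as it would bring $n$ into the estimates. For a compact convex $Y\subseteq N$ of positive volume, $z\in N^\perp$, and $\sigma>0$, we use instead the probability measure $\nu=\nu(Y,z,\sigma)$ whose density is proportional to

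$$\exp\big(-\|Qx-z\|^2/(2\sigma^2)\big)\quad\text{for }Px\in Y$$

and vanishes elsewhere.

Let $S$ be closed and convex with $\nu(S)>0$. We call $c$ a *centre* of $S$ if $\nu(S\cap H)\ge\nu(S)/4$ for each closed half-space $H$ that contains $c$. Any centre belongs to $S$. The centroid of $\nu$ restricted to $S$ is a centre, since a half-space that contains the centroid of a log-concave probability density has the measure at least $1/e$ [13].

**Lemma 2.2:** *Let $\nu=\nu(Y,z,\sigma)$.*

(i) *Let $m_1,\dots,m_k$ be affine functions with the gradients $g_i$, let $\ell\in\mathbb R$, $D>0$, and $\rho\ge\sqrt{24}\,\sigma$. Denote*

$$\begin{aligned}X_k(t)&=\{x:\ Px\in Y,\ \|Qx-z\|\le D,\ m_i(x)\le t\ \text{for }i\le k\},\\ S_k&=\{x:\ Px\in Y,\ m_i(x)\le\ell+\rho\|Qg_i\|\ \text{for }i\le k\}.\end{aligned} \tag{6}$$

*Then*

$$\nu(S_k)\ge e^{-D^2/(2\sigma^2)}\left(\frac{23}{24}\right)^k\frac{\operatorname{vol}PX_k(\ell)}{\operatorname{vol}Y}.$$

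(ii) *If $c$ and $c'$ are centres of $S$ and $S'\subseteq S$, respectively, then*

$$\nu(S')\le16\,e^{-\|Q(c'-c)\|^2/(4\sigma^2)}\,\nu(S).$$

**Proof:** (i) Let $\zeta$ be a centred Gaussian vector in $N^\perp$ with the covariance $\sigma^2I$, and let

$$Z=\{u\in N^\perp:\ |g_i^{\mathrm T}u|\le\rho\|Qg_i\|\ \text{for }i\le k\}.$$

By Šidák's inequality [19], the centred Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Each slab has the measure at least $23/24$ by Chebyshev's inequality, so $\Pr(\zeta\in Z)\ge(23/24)^k$.

For each $y\in PX_k(\ell)$, there is $h\in N^\perp$ with $\|h\|\le D$ and $y+z+h\in X_k(\ell)$. Then $y+z+h+Z\subseteq S_k$. Since $Z=-Z$,

$$\Pr(\zeta\in h+Z)=e^{-\|h\|^2/(2\sigma^2)}\,\mathrm E\big[1_Z(\zeta)\cosh(h^{\mathrm T}\zeta/\sigma^2)\big]\ge e^{-D^2/(2\sigma^2)}\Pr(\zeta\in Z).$$

Integration over $y$ gives (i).

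(ii) We use Maurey's argument [14]. We can assume that $r=\|Q(c'-c)\|>0$. Put

$$u=Q(c'-c)/r,\qquad H=\{x:u^{\mathrm T}(x-c)\le0\},\qquad H'=\{x:u^{\mathrm T}(x-c')\ge0\},$$

and let $p$ be the density of $\nu$ multiplied by the indicator of $S$. If $x\in H$ and $x'\in H'$, then $\|Q(x-x')\|\ge r$, so

$$p\big((x+x')/2\big)\ge e^{r^2/(8\sigma^2)}\sqrt{p(x)p(x')}.$$

The Prékopa–Leindler inequality [9] says that non-negative integrable functions with $p((x+x')/2)\ge\sqrt{p_1(x)p_2(x')}$ for all $x,x'$ satisfy $(\int p)^2\ge\int p_1\int p_2$. It follows that

$$\nu(S)^2\ge e^{r^2/(4\sigma^2)}\,\nu(S\cap H)\,\nu(S\cap H')\ge e^{r^2/(4\sigma^2)}\,\frac{\nu(S)}4\,\frac{\nu(S')}4.\qquad ■$$

## 3. AGC algorithm

The AGC (accelerated Gaussian centres) algorithm works in phases, each of which reduces a bound $G_j$ on the error by the factor $4/5$. It rests on three facts:

- A gradient step either reduces the cost or cuts off the current centre with a margin in $N^\perp$.
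- Because of the margin, the Gaussian factor of $\nu$ can be reset in each phase at a price independent of $n$. The set $Y$ is passed on, so the progress in $N$ is retained.
- The component of the centre in $N^\perp$ moves slowly, so one product with $A$ can serve many steps.

The levels and the form of the trial point come from the accelerated bundle-level methods [12]. Centres of log-concave measures have been used in a related way for linear classifiers [10]. The algorithm is in Table 1, where $X_k(t)$ and $S_k$ are defined by (6) with $Y=Y_j$ and with the functions $m_i$ of the current phase.

**Table 1.** Accelerated Gaussian centres (AGC).

| | |
|---|---|
| | Given $N,\mu,L,Y_0,G_0$, a number of phases $J$, $\bar x\in\Omega$, and $U$ with $f(\bar x)\le U\le\hat f+G_0$. |
| Step 0. | {*Initialization.*} Set $\theta=1/\sqrt\kappa$, $\beta=1+d/\sqrt\kappa$. |
| | **for** $j=0,\dots,J-1$ |
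| Step 1. | {*New phase.*} $\delta=G_j/5$, $\ell=U-3\delta$, $z=Q\bar x$, |
| | $D^2=10\delta/\mu$, $\rho^2=\delta/(4L\theta)$, $\sigma^2=\rho^2/(24\beta)$, $\nu=\nu(Y_j,z,\sigma)$. |
| | Set $k=0$, choose a centre $c^0$ of $S_0$, and set $a=Qc^0$. |
| Step 2. | {*Trial point.*} If $\lVert Qc^k-a\rVert>\rho$, renew $a=Qc^k$. |
| | Set $v=Pc^k+a$ and $w=(1-\theta)\bar x+\theta v$. |
| | Get $w^+,\phi,m$ by the gradient step at $w$. |
| Step 3. | {*Descent, if $\phi\le U-\theta\delta$.*} Set $\bar x=w^+$, $U=\phi$. |
| | If $U\le\ell+2\delta$, go to Step 5, otherwise go to Step 2. |
| Step 4. | {*Cut, if $\phi>U-\theta\delta$.*} Set $k=k+1$, $m_k=m$. |
| | If $X_k(\ell-\delta)=\emptyset$, go to Step 5. |
| | Otherwise choose a centre $c^k$ of $S_k$ and go to Step 2. |
| Step 5. | {*End of the phase.*} $Y_{j+1}=PX_k(\ell+8\delta)$, $G_{j+1}=4\delta$. |
| | **end for** |
| Step 6. | {*Output.*} Return $\bar x$. |

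We call an index $k$ *live* if $X_k(\ell-\delta)\ne\emptyset$. The index $0$ is live, and centres are needed only for live indices.

**Proposition 3.1:** *Let* (A1) *and* (A2) *hold. Then each phase of AGC is well defined and finite, and the following statements are true.*

(i) *After $j$ phases,*

$$f(\bar x)\le U\le\hat f+G_j\quad\text{and}\quad Y_0\supseteq Y_j\supseteq H_j:=P\hat x+(4/5)^j(Y_0-P\hat x).$$

(ii) *Each live index $k$ of phase $j$ satisfies*

$$e^{-2\Lambda_j}\le\nu(S_k)\le(3/4)^k,\qquad \Lambda_j=480(\sqrt\kappa+d)+d\ln9+\ln\frac{\operatorname{vol}Y_j}{\operatorname{vol}Y_{j+1}}. \tag{7}$$

**Proof:** Statement (i) holds for $j=0$. We assume it for some $j$ and examine phase $j$. At its start $U=\ell+3\delta$, so

$$\ell-2\delta\le\hat f\le\ell+3\delta. \tag{8}$$

Moreover, $P\hat x\in Y_j$, and $\|Q\hat x-z\|\le D$ by (A1).

If $y\in H_j$, then $Q\hat x+y=(1-t)\hat x+t(Q\hat x+y_0)$ with $t=G_j/G_0$ and $y_0\in Y_0$. By (5) and (8), each $m_i$ is at most $\hat f+G_j\le\ell+8\delta$ at this point. Hence for every $k$

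$$PX_k(\ell+8\delta)\supseteq H_j\supseteq H_{j+1}. \tag{9}$$

Let $k$ be live and $x'\in X_k(\ell-\delta)$. By convexity,

$$\tfrac89x'+\tfrac19X_k(\ell+8\delta)\subseteq X_k(\ell).$$

Since $D^2/(2\sigma^2)=480(\sqrt\kappa+d)$, Lemma 2.2(i) gives

$$\nu(S_k)\ge e^{-480(\sqrt\kappa+d)}\left(\frac{23}{24}\right)^k9^{-d}\,\frac{\operatorname{vol}PX_k(\ell+8\delta)}{\operatorname{vol}Y_j}. \tag{10}$$

This is positive by (9), so $c^k$ exists. As $Pc^k\in Y_0$, the gradient step at $w$ is available.

Now suppose that this step leads to a cut. Using (5) and $m(\bar x)\le U$, we get

$$(1-\theta)U+\theta m(v)\ge m(w)>U-\theta\delta+\frac{\|Qg\|^2}{4L}.$$

The phase has not ended, so $U>\ell+2\delta$ and

$$m(v)>\ell+\delta+\frac{\|Qg\|^2}{4L\theta}\ge\ell+2\rho\|Qg\|.$$

The vector $c^k-v$ belongs to $N^\perp$ and its norm is at most $\rho$. Therefore $m(c^k)>\ell+\rho\|Qg\|$, and $S_{k+1}$ does not meet $\{x:m(x)\ge m(c^k)\}$. It follows that $\nu(S_{k+1})\le\frac34\nu(S_k)$, which proves the upper bound in (7).

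Comparing this bound with (9) and (10), we see that the live indices are bounded. Each descent reduces $U$ by at least $\theta\delta$, so there are at most $\lceil\sqrt\kappa\,\rceil$ descents. Thus the phase is finite. The lower bound in (7) follows from (10), because $Y_{j+1}\subseteq PX_k(\ell+8\delta)$ and

$$(23/24)^k\ge(3/4)^{k/2}\ge\nu(S_k)^{1/2}.$$

It remains to prove (i) for $j+1$. The set $Y_{j+1}$ is a compact convex subset of $Y_j$, and it contains $H_{j+1}$ by (9). If the phase ends in Step 3, then $U\le\ell+2\delta\le\hat f+4\delta$ by (8). If it ends in Step 4, then $\hat x\notin X_k(\ell-\delta)$, so $\hat f\ge m_i(\hat x)>\ell-\delta$ for some $i$. Then $U\le\ell+3\delta<\hat f+4\delta$. ■

## 4. Convergence and error bounds

A single phase can be long, but only if it removes much of the volume of $Y_j$. The total loss of volume is limited by Proposition 3.1(i), which leads to the following estimate.

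**Theorem 4.1:** *Let* (A1) *and* (A2) *hold. Then AGC returns $\bar x\in\Omega$ with*

$$f(\bar x)-\hat f\le(4/5)^JG_0$$

*after at most $3400J(\sqrt\kappa+d)$ gradient steps. The vector $Qw$ takes a new value in at most $324J\sqrt\kappa$ of these steps.*

**Proof:** The error bound is Proposition 3.1(i). The same statement gives $\operatorname{vol}Y_J\ge(4/5)^{Jd}\operatorname{vol}Y_0$, so

$$\sum_{j<J}\Lambda_j\le J\big(480(\sqrt\kappa+d)+d\ln(45/4)\big)\le483J(\sqrt\kappa+d). \tag{11}$$

By (7), a live index of phase $j$ does not exceed $2\Lambda_j/\ln(4/3)\le7\Lambda_j$. The phase thus has at most $7\Lambda_j+1$ cuts and $\lceil\sqrt\kappa\,\rceil$ descents. Summing over $j$ and using (11), we get the first count.

Within a phase, $Qw=(1-\theta)Q\bar x+\theta a$ changes only after a descent or a renewal of $a$. Let the renewals in phase $j$ occur at the live indices $k_1<\dots<k_r$, and put $k_0=0$. Then $\|Q(c^{k_i}-c^{k_{i-1}})\|>\rho$ and $\rho^2/(4\sigma^2)=6\beta$. By Lemma 2.2(ii),

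$$\nu(S_{k_i})\le16e^{-6\beta}\nu(S_{k_{i-1}})\le e^{-3\beta}\nu(S_{k_{i-1}}).$$

Together with (7), this gives $r\le2\Lambda_j/(3\beta)$. Since $(\sqrt\kappa+d)/\beta=\sqrt\kappa$, there are at most $322J\sqrt\kappa$ renewals in all by (11). The start of a phase and the descents that do not end it add at most $\lceil\sqrt\kappa\,\rceil\le2\sqrt\kappa$ values per phase. ■

We can now prove (3).

**Theorem 4.2:** *Let $N$ be a given subspace of the dimension $d$ on which the action of $A$ is known, let $\mu Q\preceq A\preceq LI$, and let* (1) *have a solution with $\|\hat x\|\le R$. Then AGC finds an $\varepsilon$-solution with*

$$O\big(\sqrt\kappa\,\ln(1/\varepsilon)\big)\ \textit{products}\quad\textit{and}\quad O\big((\sqrt\kappa+d)\ln(1/\varepsilon)\big)\ \textit{projections}.$$

*In particular, this holds for $N=\operatorname{Ker}A$ if a basis of the kernel is given.*

**Proof:** We use Lemma 2.1, start from the result of the gradient step at $0$, and take $J=\lceil\ln(4/\varepsilon)/\ln(5/4)\rceil$. Since $Aw=AQw+APw$ and $APw$ is known, a product is needed only when $Qw$ changes. Both counts follow from Theorem 4.1. ■

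We can also take for $N$ the span of the eigenvectors of the $d$ smallest eigenvalues of $A$, with $\mu$ equal to the next eigenvalue. Thus the deflation of small eigenvalues is possible under any convex constraints.

The additive bound does not need a quadratic cost function.

**Corollary 4.3:** *Let $f(x)=\psi(x)+\frac\mu2\|Qx\|^2$ with $\psi$ convex on $\mathbb R^n$, and let $\Omega=\{x:Px\in Y_0\}$. Let the restriction of $f$ to $y+N^\perp$ have an $L$-Lipschitz gradient for each $y\in Y_0$. Let $x^0\in\Omega$ and $G_0$ be given such that $f\le\hat f+G_0$ at $x^0$ and on $Q\hat x+Y_0$. Then AGC reaches the error $\varepsilon G_0$ with $O((\sqrt\kappa+d)\ln(1/\varepsilon))$ evaluations of $f$ and of its subgradient.*

**Proof:** Assumption (A1) follows from the convexity of $\psi$ and the optimality of $\hat x$. For a subgradient $g$ at $w\in\Omega$, the vector $Qg$ is the gradient of $f$ along $N^\perp$. Hence (A2) holds with

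$$w^+=w-Qg/L,\qquad\phi=f(w)-\|Qg\|^2/(2L),\qquad m(x)=f(w)+g^{\mathrm T}(x-w),$$

and we can apply Theorem 4.1. ■

The corollary covers the partially regularized regression that motivates [11], where the bound has the order $d\sqrt\kappa$ up to logarithms. The general assumption of [11] is weaker than ours, as it requires the strong convexity only for each fixed $y$.

## 5. Problems with an unknown kernel

From now on, $d=\dim\operatorname{Ker}A$ again. We run AGC with a tentative subspace $N$ and enlarge $N$ whenever the computed products show that it is too small. The idea of using an assumption until the iterates refute it appears in [3].

**Theorem 5.1:** *Under the assumptions of Section 1, there is a deterministic algorithm that knows neither $\operatorname{Ker}A$ nor $d$ and finds an $\varepsilon$-solution with $O((d+1)\sqrt\kappa\ln(1/\varepsilon))$ products and $O((d+1)(\sqrt\kappa+d)\ln(1/\varepsilon))$ projections.*

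**Proof:** Let $B=A+\varepsilon LI$, so that $\|B\|\le2L$. We start with $N=\{0\}$ and denote by $Q$ the projector onto the current $N^\perp$.

A *run* applies the algorithm of Theorem 4.2, with the centroids as centres, to $B$, $b$, $\Omega$, and $N$. Its parameters are

$$\mu'=\mu/5,\qquad L'=4L,\qquad R'=2R/\sqrt\varepsilon,\qquad\varepsilon'=\varepsilon^3/256.$$

We interrupt the run if a step is undefined or a count of Theorem 4.1 is exceeded. Let $V$ be spanned by $N$, the vectors that were multiplied by $B$, and the output $\bar x$, if there is any. After one more product, $B$ is known on $V$, and we can test whether

$$u^{\mathrm T}Bu\ge\frac\mu2\|Qu\|^2\quad\text{for all }u\in V. \tag{12}$$

*Suppose that (12) holds.* Let $P_V$ be the orthogonal projector onto $V$, and put $B'=B+2L(I-P_V)$. Then $B'\preceq4LI$. For $x=u+w$ with $u\in V$ and $w\perp V$, we have

$$\|u\|_B^2\le2\|x\|_B^2+2\|w\|_B^2\le2\|x\|_{B'}^2.$$

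Since $N\subseteq V$, it follows that

$$\mu\|Qx\|^2=\mu\|Qu\|^2+\mu\|w\|^2\le5\|x\|_{B'}^2,$$

that is, $B'\succeq\mu'Q$.

Let $f_B$ and $f_{B'}$ denote the cost function of (1) with $A$ replaced by $B$ and $B'$. The minimizer $x'$ of $f_{B'}$ on $\Omega$ satisfies

$$\tfrac12\varepsilon L\|x'\|^2\le f_{B'}(x')-\hat f\le f_{B'}(\hat x)-\hat f\le2LR^2,$$

so $\|x'\|\le R'$. Thus $B'$ meets the assumptions of Theorem 4.2. As $B'=B$ on $V$, our run coincides with the run for $B'$. It was therefore not interrupted, and $\bar x$ minimizes $f_{B'}$ on $\Omega$ up to the error $\varepsilon'L'R'^2=t^2LR^2$, where $t=\varepsilon/4$.

We compare $\bar x$ with $(1-t)\bar x+t\hat x$. Using $\bar x\in V$, we get

$$f_B(\bar x)=f_{B'}(\bar x)\le(1-t)f_B(\bar x)+tf_B(\hat x)+2t^2LR^2.$$

Hence $f(\bar x)\le f_B(\bar x)\le f_B(\hat x)+\varepsilon LR^2/2\le\hat f+\varepsilon LR^2$, and we stop.

*Suppose that (12) fails.* We take a violating vector $u$ with $\|Qu\|=1$ and write $u=u_0+u_1$, where $u_0\in\operatorname{Ker}A$ and $u_1\in\operatorname{Im}A$. Then

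$$\mu\|u_1\|^2+\varepsilon L\|u\|^2<\mu/2,$$

so $\|u_1\|<1/\sqrt2$ and $\|u\|<\varepsilon^{-1/2}$.

Let $\tau=\sqrt\varepsilon/40$. A transformed Chebyshev polynomial $p$ of the degree $O(\sqrt\kappa\ln(1/\varepsilon))$ satisfies $p(0)=1$ and $|p|\le\tau$ on $[\mu,L]$. We compute $u'=p(A)u=u_0+p(A)u_1$, for which

$$\|u'\|\le\varepsilon^{-1/2},\qquad\operatorname{dist}(u',\operatorname{Ker}A)\le\tau,\qquad\operatorname{dist}(u',N)\ge1-\tfrac1{\sqrt2}-\tau>\tfrac14. \tag{13}$$

We add $u'$ to $N$, compute $Bu'$, and start a new run.

If $d=0$, then (12) never fails. If $d\ge1$ and (12) fails $2d$ times, let $s_1\ge\dots\ge s_{2d}$ be the singular values of the matrix formed by the added vectors. The first two inequalities of (13) give

$$\sum_{i\le d}s_i^2\le2d/\varepsilon,\qquad\sum_{i>d}s_i^2\le2d\tau^2.$$

By the inequality of arithmetic and geometric means, $\prod s_i\le(2\tau/\sqrt\varepsilon)^d=20^{-d}$. However, the last inequality of (13) and the Gram–Schmidt process give $\prod s_i\ge16^{-d}$.

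This contradiction shows that there are at most $2d+1$ runs, each with $\dim N\le2d$. Their cost is bounded by the counts of Theorem 4.1. ■

## 6. Worst-case benchmarks

We now consider arbitrary deterministic algorithms. They receive $b,\mu,L,R,d$, and $\varepsilon$, and they must return an $\varepsilon$-solution of every problem that satisfies the assumptions of Section 1. Their queries need not belong to a Krylov space.

**Theorem 6.1:** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge2$, $d\ge0$, $\varepsilon\le(\kappa(d+1))^{-C}$, and let $n$ be sufficiently large. Then any deterministic algorithm needs in the worst case*

(i) *$c\sqrt\kappa\ln(1/\varepsilon)$ products, even if the kernel is given and $\Omega=\mathbb R^n$;*

(ii) *$c\,d\sqrt\kappa\ln(1/\varepsilon)$ products if the kernel is not given, even if $\Omega$ is described explicitly by lower bounds on some variables;*

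(iii) *$c\,d\ln(1/\varepsilon)$ projections if $\Omega$ is accessible only by projections, even if $A$ is a given orthogonal projector.*

Statement (i) is classical [16] and is included for completeness; see [4] for randomized algorithms. All three proofs use resisting oracles in the sense of Nemirovsky and Yudin [16]. In (ii) and (iii), we can assume $d\ge1$. We take $C$ so large that each of the polynomials in $\kappa$, $d$, and $\ln(1/\varepsilon)$ met below is less than $\varepsilon^{-1/2}$.

### 6.1. Chain of floating bodies

Let us put

$$q=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad\mu=q+q^{-1}-2,\qquad L=q+q^{-1}+2,\qquad h=\left\lfloor\frac{\ln(1/\varepsilon)}{4\ln q}\right\rfloor.$$

Then $L/\mu=\kappa$, $L\le8$, and $q^{2h}\le\varepsilon^{-1/2}$. Since $2/\sqrt\kappa\le\ln q\le3/\sqrt\kappa$, the number $h$ has the order $\sqrt\kappa\ln(1/\varepsilon)$.

We first describe how to hide a symmetric matrix $A_0$ of an order $M$. Let $A_0$ be block tridiagonal in an orthonormal basis that is divided into levels $0,\dots,p$, the level $0$ being $e_1$. We build an isometry $W:\mathbb R^M\to\mathbb R^n$ with $We_1=e_1$ and put

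$$A=LI+W(A_0-LI)W^{\mathrm T}.$$

The eigenvalues of $A$ are those of $A_0$ and $L$.

When the algorithm submits its $k$th vector $x^k$, we define $W$ on the level $k$ so that the images are orthogonal to $x^1,\dots,x^k$. Each image can be chosen in a prescribed coordinate subspace of the dimension at least $2M$. Then $W^{\mathrm T}x^k$ vanishes on the levels $k,k+1,\dots$, so $Ax^k$ does not depend on the later choices. If fewer than $p$ products are made, we treat the output $x$ as each of the remaining queries. It follows that

$$W^{\mathrm T}x\ \text{vanishes on the level }p. \tag{14}$$

**Proof of Theorem 6.1(i):** Let $A_0=\operatorname{tridiag}(-1,q+q^{-1},-1)$ have the order $h$, with the levels $e_1,\dots,e_h$, and let $b=e_1$. We append $d$ zero rows and columns to $A$. The solution is $W\xi$, where

$$\xi_i=\frac{q^{h+1-i}-q^{i-h-1}}{q^{h+1}-q^{-h-1}}\in(0,1),\qquad\xi_h\ge q^{-h}/\sqrt\kappa.$$

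Take $R^2=h$. By (14), an output obtained with fewer than $h-1$ products satisfies

$$f(x)-\hat f\ge\frac\mu2\xi_h^2\ge\frac{\sqrt\varepsilon}{2\kappa^2h}LR^2>\varepsilon LR^2.\qquad ■$$

The next benchmark consists of $d$ bodies in contact, the first of which is pushed. Chains of long paths also give product lower bounds in distributed optimization [18].

**Proof of Theorem 6.1(ii):** One body has the nodes $-h,\dots,h$. Let $\varphi_i=q^{h-|i|}$ and define a matrix $E$ with $2h$ rows by

$$(E\xi)_i=\sqrt{\varphi_i\varphi_{i+1}}\left(\frac{\xi_i}{\varphi_i}-\frac{\xi_{i+1}}{\varphi_{i+1}}\right),\qquad -h\le i<h.$$

The matrix $EE^{\mathrm T}$ is tridiagonal. Its diagonal entries equal $q+q^{-1}$, and its off-diagonal entries are $-1$ or $-q^{-1}$. By Gershgorin's theorem, $E^{\mathrm T}E$ has its non-zero eigenvalues in $[\mu,L]$, and its kernel is spanned by $\varphi$.

Let $A_0$ be block diagonal with $d$ blocks $E^{\mathrm T}E$. We number its $M=d(2h+1)$ nodes consecutively and extend $\varphi$ periodically. Thus $\varphi_i\ge1$, with equality at the ends of the bodies.

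If $i$ is the last node of a body and $i<M$, the vectors $(e_{i+1}\pm e_i)/\sqrt2$ form one level. Each of the other coordinate vectors forms a level by itself. Then $A_0$ is block tridiagonal with $p=2hd$, and the last level is $e_M$.

We split the coordinates of $\mathbb R^n$ into a set $\mathcal I\ni1$ and its complement, each with at least $2M$ elements. We let $W$ map $e_1$ and the differences $(e_{i+1}-e_i)/\sqrt2$ to vectors supported in $\mathcal I$. The other basis vectors are mapped to vectors supported outside $\mathcal I$. Let

$$\Omega=\{x:\ x_{\mathcal I}\ge(e_1)_{\mathcal I}\},\qquad b=-\sum_{i\in\mathcal I}e_i,\qquad R^2=Mq^{2h}.$$

These data do not depend on $W$. The vector $\hat x=W\varphi$ satisfies $A\hat x=0$, $\hat x_{\mathcal I}=(e_1)_{\mathcal I}$, and $\|\hat x\|\le R$. It solves (1), since for $x\in\Omega$

$$f(x)-f(\hat x)=\tfrac12x^{\mathrm T}Ax+\|(x-e_1)_{\mathcal I}\|_1. \tag{15}$$

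Let a feasible $x$ be returned after fewer than $2hd$ products, and put $\xi=W^{\mathrm T}x$. By (14), $\xi_M=0$, so

$$(1-\xi_1)+\sum_{i<M}\left(\frac{\xi_i}{\varphi_i}-\frac{\xi_{i+1}}{\varphi_{i+1}}\right)=1.$$

One of these $M$ terms is at least $1/M$. If it belongs to two nodes of one body, then $x^{\mathrm T}Ax\ge M^{-2}$. Otherwise $\|(x-e_1)_{\mathcal I}\|\ge1/(\sqrt2M)$. In both cases, (15) gives

$$f(x)-\hat f\ge\frac1{2M^2}\ge\frac{\sqrt\varepsilon}{16M^3}LR^2>\varepsilon LR^2.\qquad ■$$

### 6.2. Hidden polyhedron

The projection of a remote point reveals global information about $\Omega$, so the lower bound for subgradient oracles [16] does not apply directly. We adapt its bisection argument by giving each constraint a slack variable in an unexplored direction.

**Proof of Theorem 6.1(iii):** We write $x=(y,z)$ with $y\in\mathbb R^d$ and take $f(x)=\frac12\|z\|^2$, $L=1$, and $R^2=d$. Let

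$$K=\left\lfloor\frac{\ln(1/\varepsilon)}{4\ln32}\right\rfloor,\qquad T=Kd,\qquad r_s=4^{-s},\qquad c^0=0\in\mathbb R^d,\qquad\Omega_0=\{x:\|y\|_\infty\le1\}.$$

We answer $T$ queries in the stages $s=0,\dots,K-1$, each of $d$ queries. If the algorithm makes fewer than $T$ queries, its output serves as each of the remaining ones.

Let the query $x^k$ belong to stage $s$, and let $\tilde p=(\tilde y,\tilde z)$ be its projection onto $\Omega_{k-1}$. Among the indices not yet used in this stage, we choose $i$ with the largest $|\tilde y_i-c^s_i|$. We put $c_i^{s+1}=c_i^s\pm r_s/2$, with the sign chosen so that

$$|\tilde y_i-c_i^{s+1}|=|\tilde y_i-c_i^s|+r_s/2.$$

We also choose a unit vector $u_k\in\operatorname{Im}A$ orthogonal to $u_1,\dots,u_{k-1}$ and $x^1,\dots,x^k$. Then we define

$$\omega_k=\frac{2^{-k/d}r_s}{64d},\qquad\psi_k(y)=\omega_k\big(|y_i-c_i^{s+1}|-r_s/4\big),$$

$$\Omega_k=\{x\in\Omega_{k-1}:\ u_k^{\mathrm T}x\ge0,\ (u_1+\dots+u_k)^{\mathrm T}x\ge\psi_k(y)\}.$$

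The answer is the projection $p^k=(y^k,z^k)$ of $x^k$ onto $\Omega_k$. Finally, we put $\Omega=\Omega_T$.

Summing the geometric series, we get

$$\|c^t\|_\infty\le2/3,\qquad\|c^t-c^{s+1}\|_\infty\le r_s/6\quad\text{for }t>s. \tag{16}$$

Hence $(c^K,0)\in\Omega$ is a solution with the norm at most $R$, and $\hat f=0$. To see that the answers are the projections onto $\Omega\subseteq\Omega_k$, we must show that $p^k\in\Omega$.

The vector $x^k-\tilde p$ belongs to $\operatorname{Ker}A+\operatorname{Span}(u_1,\dots,u_{k-1})$, so $u_k$ is orthogonal to it and to $\tilde p$. In the same way, $u_j^{\mathrm T}p^k=0$ for $j>k$. Since $\psi_k(\tilde y)\le2\omega_k$, the point $\tilde p+2\omega_ku_k$ belongs to $\Omega_k$. Using also $p^k\in\Omega_{k-1}$, we get

$$\|p^k-\tilde p\|^2\le\|x^k-p^k\|^2-\|x^k-\tilde p\|^2\le4\omega_k^2.$$

Let $\alpha=\|\tilde y-c^{s+1}\|_\infty-r_s/4$. Then $\alpha\ge r_s/4$ and

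$$\|y^k-\tilde y\|_\infty\le2\omega_k\le\frac\alpha{8d}.$$

By the choice of $i$, the maximum that defines $\alpha$ is attained at an index used by some query $k'\le k$ of stage $s$. As $\omega_{k'}\ge\omega_k$,

$$t_k:=(u_1+\dots+u_k)^{\mathrm T}p^k\ge\psi_{k'}(y^k)\ge\Big(1-\frac1{8d}\Big)\omega_k\alpha. \tag{17}$$

If $j>k$ belongs to the same stage, then $\omega_j\le2^{-1/d}\omega_k\le(1-\frac1{2d})\omega_k$, so

$$\psi_j(y^k)\le\Big(1+\frac1{8d}\Big)\omega_j\alpha\le t_k.$$

If $j$ belongs to a later stage, then $\omega_j\le\omega_k/4$, and (16) gives

$$\psi_j(y^k)\le\omega_j\Big(\alpha+\frac{r_s}4+\frac\alpha8+\frac{r_s}6\Big)\le3\omega_j\alpha\le t_k.$$

Thus $p^k$ satisfies all the later constraints, that is, $p^k\in\Omega$.

A feasible output $x$ coincides with $p^T$. By (17), $t_T\ge32^{-K}/(20d)$. Therefore

$$f(x)\ge\frac{t_T^2}{2T}\ge\frac{\sqrt\varepsilon}{800d^4K}LR^2>\varepsilon LR^2.$$

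Hence at least $Kd$ projections are needed. ■

## 7. Comments and conclusions

With a known kernel, the number of products needed for (1) has the order of the CG bound in terms of the regular condition number, whatever the convex constraints are. The singularity adds only $O(d\ln(1/\varepsilon))$ projections. Without the kernel, the worst-case number of products of deterministic algorithms grows by a factor of the order $d+1$ in the range of Theorem 6.1. The agreement between cgSLS and CG with a known projector [6] is therefore lost under bound constraints. The benchmark of Section 6.1 shows the reason. The active constraints turn the zero eigenvalue, which a Krylov space sees only once, into $d$ small eigenvalues, and such outliers are known to be expensive for CG [1].

The results concern the numbers of products and projections, not the running time. The constants have not been optimized, and we report no numerical experiments. The set $S_k$ is invariant under the translations orthogonal to $N$ and to $g_1,\dots,g_k$, so its centroid can be computed in a space of the dimension at most $d+k$. The definition of a centre also leaves room for approximations obtained by sampling [13], whose cost we have not analysed. We leave open whether (3) can be reached by a short recurrence and whether Theorem 6.1(ii) and (iii) hold for randomized algorithms.
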